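# Unless P = NP, No Polynomial-Time Bound for Work-Conserving DAG Scheduling Improves Graham's Trade-off Between Cores and Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under arbitrary work-conserving scheduling on $m$ identical cores, the worst-case response time of a DAG task with volume $C$ and longest path length $L$ lies between $\max\{L,C/m\}$ and Graham's bound. We prove that these two extremes are NP-hard to distinguish even when the task is promised to follow one of them, up to any fixed relative error, *for all $m$ simultaneously*. This determines two thresholds, assuming P ≠ NP and an unrestricted number of cores. First, a polynomial-time bound that is granted $a\ge1$ times as many cores needs speed exactly $1+1/a$ to certify every task that exact analysis certifies. Second, for heavy tasks with deadline $D$ and $L/D\le\theta<1$, the best asymptotic approximation ratio for core allocation is exactly $1/(1-\theta)$. Graham's bound and the long-path bound attain both thresholds.

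## I. Introduction

This paper asks how precisely the response time of a DAG task can be bounded in polynomial time when the scheduler is only known to be work-conserving. Graham's bound [1] uses the volume and the longest path. He, Guan, Lv, Jiang and Chang [2] improved it by using several long paths, and in their experiments the improvement saved almost half of the cores allocated to a task.

What a designer needs from an analysis is a platform on which the task can be certified. The relevant question is therefore how much more hardware an efficient analysis needs than an exact one. Hardness at a single core number does not answer this question, because a task could be difficult to analyze on $m$ cores and easy on $1.01m$. One might hope that a refined long-path analysis, granted a constant factor more cores, matches exact analysis up to an arbitrarily small error in time.

We show that this is impossible unless P = NP. For every fixed $\varepsilon>0$, it is NP-hard to distinguish the following two kinds of DAG, even with unit WCETs (Theorem 3).

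- For every $m$, some list schedule takes at least $1-\varepsilon$ times Graham's bound.
- For every $m$, every work-conserving execution takes at most $(1+\varepsilon)\max\{L,C/m\}$.

Since one task exhibits the gap at all core numbers, we can compare any two platforms. This gives the exact trade-off between extra cores and extra speed (Theorem 4). It also gives the exact asymptotic threshold for core allocation in federated scheduling (Theorem 5). For example, with twice the cores an efficient analysis still needs speed $3/2$. For tasks with $D=1.1L$, it must sometimes allocate nearly 11 times the necessary cores. These are worst-case statements in which the number of cores is unrestricted.

Section II discusses related work and Section III gives the model. Section IV builds a DAG from a given set system and analyzes its response time. Section V computes a suitable set system and proves the main theorem. Section VI treats federated scheduling, and Section VII concludes.

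## II. Related Work

The two extremes compared here are classical. The upper one is due to Graham [1]. Eager, Zahorjan and Lazowska [3] studied both as bounds on the speedup curve of a program with given average parallelism.

For one DAG task, the closest work is the long-path bound [2]. It was strengthened in [4], where the paths are chosen optimally by minimum-cost flow. Other methods restrict the scheduler through priorities [5] or added edges [6], and thereby change the quantity being bounded. Sun et al. [7] compute exact response times with a solver, without a polynomial running-time guarantee.

Published hardness results concern different problems. Svensson [8] showed that the *shortest* schedule is hard to approximate within $2-\varepsilon$, assuming a variant of the Unique Games Conjecture. Marchetti-Spaccamela et al. [9] proved coNP-hardness for the worst-case makespan of *conditional* DAGs under list scheduling. We know of no published hardness result for the present problem that tolerates extra cores.

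For multiple DAG tasks, federated scheduling [10] dedicates cores to each heavy task according to Graham's bound. The allocation in [2] is never larger. We show that the asymptotic guarantee they share is the best possible in polynomial time unless P = NP.

Our set system comes from the hardness of agnostically learning monomials [11], [12]. Lemma 8 is a variant of those results and uses their ideas; we prove it to obtain the exact form needed. The new technical work is in Section IV.

## III. Preliminary

### A. Task Model

A task is a DAG $G$ in which each vertex $v$ has a positive integer worst-case execution time (WCET) $c(v)$. Its volume $C$ is the sum of all WCETs, and $L$ is the largest total WCET of a path. In a *unit DAG*, all WCETs equal 1. We allow several sources and sinks.

### B. Runtime Behavior

An *execution sequence* gives each vertex an execution time $e(v)\in[0,c(v)]$ and specifies which vertices execute at each time. A vertex is *eligible* from the completion of its predecessors until it has executed for $e(v)$. At most $m$ vertices execute at once, all of them eligible. The executing set changes finitely often and is constant on intervals of the form $[t,t')$.

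The sequence is *work-conserving* if all eligible vertices execute whenever a core is idle. Let $R(G,m)$ be the supremum of the response time over all such sequences starting at time 0.

A *list schedule* of a unit DAG is a special case. Every vertex executes for its WCET, and each unit time slot runs the first $m$ eligible vertices of a fixed list, or all of them if there are fewer.

Our lower bounds on response time use only list schedules. Our upper bounds allow preemption and early completion at arbitrary times. The results therefore also hold for every intermediate model, including the discrete-time model of [2].

### C. Graham's Bound and Long Paths

**Theorem 1 ([1], [2]).** *Let $L_0=L,L_1,\dots,L_k$, with $k<m$, be the lengths of disjoint chains in the precedence order of $G$. Then*

$$\max\Big\{L,\frac Cm\Big\}\le R(G,m)\le\min_{0\le j\le k}\Big\{L+\frac{C-\sum_{i\le j}L_i}{m-j}\Big\}\le L+\frac{C-L}{m}.\tag{1}$$

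Our reduction needs tasks that stay near the left side of (1) for all $m$. Evenly spread workload is not sufficient for this.

**Example 1.** Take a path of $N$ unit vertices. Add $M$ isolated unit vertices, and give each of the first $N-1$ path vertices $M$ further unit successors. With unlimited cores, exactly $M+1$ vertices execute at all times. On $M$ cores, however, a list schedule can alternate between $M$ side vertices and a single path vertex. It takes $2N$, while $\max\{L,C/M\}=(1+1/M)N$.

## IV. Response Time Analysis

**Method Overview.** In Example 1, the scheduler drains all side workload at once and then leaves cores idle. Section IV-A shows that this is no longer possible when the side workload has many widely separated lengths, all released at a common pace. Section IV-B builds a DAG in which a set system controls the releases. If the system is *separable*, a scheduler can gather the releases into short bursts (Section IV-C). If it is *balanced*, the common pace is preserved in every execution (Section IV-D).

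| Notation | Description |
|---|---|
| $S$, $\Lambda_s$ | number of job classes; job length in class $s$ |
| $n_s(t)$, $r_s(t)$ | pending and executing weight of class $s$ |
| $A_s(t)$ | weighted workload of class $s$ released by time $t$ |
| $p(t)$ | common progress function |
| $H$, $\mathcal X_j$ | ground set and families of the set system |
| $N$, $M$ | longest path length; approximate value of $C/L$ |

### A. Analysis on an Execution Sequence

Fix an integer $S\ge2$ and put

$$Q=S^2,\qquad \Lambda_s=Q^{2s-1}\quad(1\le s\le S),\qquad B=Q^{2S}.$$

Consider finitely many sequential jobs with positive weights, divided into $S$ classes. A job of class $s$ needs exactly $\Lambda_s$ units of execution and is preempted finitely often. The total weight of class $s$ is at most $N/\Lambda_s$. A job is *pending* from its release, inclusive, to its completion, exclusive.

Let $n_s(t)$ and $r_s(t)$ be the pending and executing weights of class $s$, and let $r=\sum_s r_s$. Let $A_s(t)$ be $\Lambda_s$ times the weight of class $s$ released at or before $t$. Fix a target $\mu\in(0,S]$, and call a time $t$ *starved* if $r(t)<\mu$.

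**Definition 1 (Smooth Execution).** The execution is *smooth* on a closed interval if there is a function $p$ on that interval such that:

1. at every starved time, all pending jobs execute;
2. for $t'\le t$, $p(t)-p(t')$ is at least the amount of starved time in $[t',t]$;
3. $|A_s(t)-p(t)|\le2\Lambda_s$ for all $s$ and $t$.

Throughout this subsection the execution is smooth on $[0,T]$, where $T$ is a multiple of $B$. Jobs may be released before this interval. We will bound $\int_0^T(\mu-r)^+$, where $x^+=\max\{x,0\}$.

Put $\Delta=S^{2/3}$ and define

$$f(x)=\begin{cases}0,&x\le\Delta,\\ (x-\Delta)^2/(2\Delta),&\Delta\le x\le2\Delta,\\ x-3\Delta/2,&x\ge2\Delta.\end{cases}$$

The function $f$ is convex, with $0\le f'\le1$ and $f(x)\le x^+\le f(x)+2\Delta$. Moreover,

$$f(x+z)\le f(x)+f'(x)z+\frac{z^2}{2\Delta}.\tag{2}$$

Let $\Phi(t)=f(\mu-r(t))$, which is zero at times that are not starved.

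For $0\le s\le S$, divide $[0,T)$ into half-open *$s$-cells* of length $Q^{2s}$. Thus $\Lambda_s$ is $Q$ times the length of an $(s-1)$-cell and $1/Q$ times the length of an $s$-cell. Let $\bar n_s(t)$ be the maximum of $n_s$ on the $(s-1)$-cell containing $t$, and define

$$g_s=\mu-s-\sum_{i>s}\bar n_i .$$

Intuitively, $g_s$ is the shortfall that would remain if each of the first $s$ classes supplied weight 1. It is constant on each $s$-cell, and

$$g_{s-1}=g_s+1-\bar n_s.\tag{3}$$

For an $s$-cell $I=[t,t')$, define its *excess* and its *lag* by

$$b(I)=\Big(\int_I\big(\Phi-f(g_s)\big)\Big)^+,\qquad u(I)=\big(|I|-(p(t')-p(t))\big)^+ .$$

Let $w(I)$ be the length of the part of $I$ before its first starved time, or $|I|$ if it has none.

In the next two lemmas, $I$ is an $s$-cell with $s\ge1$, $g$ is the value of $g_s$ on $I$, and $\lambda=f'(g)$. The letter $J$ ranges over the $(s-1)$-cells in $I$. Lemma 1 bounds new excess by lag, and Lemma 2 bounds lag by the excess at the finer level.

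**Lemma 1.** $\displaystyle b(I)\le\sum_J b(J)+\lambda\sum_J u(J)+\frac{18|I|}{\Delta}$.

*Proof.* Write the subcells as $J_i=[t_i,t_{i+1})$ for $0\le i<Q^2$. Put $\xi_i=(A_s(t_i)-p(t_i))/\Lambda_s\in[-2,2]$.

For $i\ge Q$ we have $t_i-t_{i-Q}=\Lambda_s$. Every class-$s$ job released in $(t_{i-Q},t_i]$ is therefore still pending at $t_i$. Hence, on $J_i$,

$$1-\bar n_s\le1-\frac{A_s(t_i)-A_s(t_{i-Q})}{\Lambda_s}\le z_i:=\frac1{\Lambda_s}\sum_{l=i-Q}^{i-1}u(J_l)+\xi_{i-Q}-\xi_i .$$

For $i<Q$, set $z_i=1$, so that $1-\bar n_s\le z_i$ holds there too. In all cases $|z_i|\le5$.

Each lag occurs in at most $Q$ of the $z_i$, and the $\xi$ terms telescope to at most $4Q$. Thus

$$\sum_i|J_i|z_i\le\sum_Ju(J)+\frac{5|I|}{Q}.$$

By (2) and (3), $f(g_{s-1})\le f(g)+\lambda z_i+25/(2\Delta)$ on $J_i$. Now write

$$\Phi-f(g)=\big(\Phi-f(g_{s-1})\big)+\big(f(g_{s-1})-f(g)\big)$$

and integrate over $I$. Since $5/Q+25/(2\Delta)\le18/\Delta$, the lemma follows. ∎

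**Lemma 2.** *Every subcell $J$ satisfies*

$$\lambda u(J)\le\frac{b(J)+\int_Jr_s+6|J|}{s-1+\Delta}+\frac{2S}{\Delta}\,w(J).$$

*Proof.* If $J$ has no starved time, then $\lambda u(J)\le|J|=w(J)$ and we are done. Otherwise, let $J'=[t',t'')$ be the part of $J$ starting at its first starved time, and let $d=p(t'')-p(t')$. Then

$$u(J)\le w(J)+(|J'|-d)^+.\tag{4}$$

Write $r_{<s}=\sum_{i<s}r_i$. The pending weight at $t'$ is less than $\mu\le S$, by Condition 1. By Condition 3, each class $i<s$ releases weighted workload at most $d+4\Lambda_i$ in $(t',t'']$. These classes have $\Lambda_i\le|J|/Q$, so

$$\int_{J'}r_{<s}\le(s-1)d+\frac{5S|J|}{Q}\le(s-1)d+5|J|.$$

Let $\chi$ be the indicator of the times that are not starved. Condition 2 gives $|J'|-d\le\int_{J'}\chi$. Combining the two inequalities,

$$(s-1+\Delta)(|J'|-d)\le\int_{J'}\big(s-1-r_{<s}+\Delta\chi\big)+5|J|.\tag{5}$$

Define $\psi=\mu-r$ at starved times and $\psi=\Delta$ at all other times. Then $f(\psi)=\Phi$ and $\mu-r+\Delta\chi\le\psi$. Since $r_i\le\bar n_i$, we also have

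$$r_{<s}\ge r-r_s-(\mu-s-g).$$

The integrand in (5) is therefore at most $\psi-g+r_s$. By convexity, $\lambda(\psi-g)\le\Phi-f(g)$. Multiplying (5) by $\lambda\in[0,1]$ gives

$$\lambda(s-1+\Delta)(|J'|-d)\le\int_{J'}\big(\Phi-f(g)\big)+\int_Jr_s+5|J|.$$

We have $f(g)\le S$, and (3) gives $f(g_{s-1})\le f(g)+1$. So the first integral on the right is at most $b(J)+|J|+Sw(J)$. Substituting into (4) and using $1+S/\Delta\le2S/\Delta$ proves the lemma. ∎

Call a cell *active* if it contains a starved time. Let $w_s$ be the sum of $w(J)$ over all $(s-1)$-cells $J$ that lie in active $s$-cells.

**Lemma 3.** $\sum_{s=1}^Sw_s\le3T$.

*Proof.* For $-1\le i\le2S$, divide $[0,T)$ into half-open intervals of length $Q^i$. Let $U_i$ be the union of those that contain a starved time. These sets increase with $i$.

Consider a cell $J$ counted in $w_s$. Its initial part of length $w(J)$ lies in $U_{2s}$. Except for a piece of length at most $|J|/Q$, this part is disjoint from $U_{2s-3}$. Hence

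$$w_s\le|U_{2s}|-|U_{2s-3}|+T/Q .$$

When we sum over $s$, each increment $|U_i|-|U_{i-1}|$ is counted at most twice. The total is at most $2T+ST/Q\le3T$. ∎

**Lemma 4.** $\displaystyle\int_0^T(\mu-r)^+\le62\,S^{2/3}(T+N)$.

*Proof.* Let $b_s$ be the total excess of all $s$-cells. Since $g_S=\mu-S\le0$, we have $b_S=\int_0^T\Phi$.

We first bound $b_0$. At starved times, $\mu-r=g_0+\sum_s(\bar n_s-n_s)$. At other times, $\Phi=0$. Thus $\Phi-f(g_0)\le\sum_s(\bar n_s-n_s)$ everywhere. The total variation of $n_s$ is at most $2N/\Lambda_s$, so

$$\int_0^T(\bar n_s-n_s)\le Q^{2s-2}\cdot\frac{2N}{\Lambda_s}=\frac{2N}Q .$$

It follows that $b_0\le2SN/Q\le N$.

An inactive cell has zero excess. Sum Lemmas 1 and 2 over the active $s$-cells and use $\int r_s\le N$. This gives

$$b_s\le\frac{s+\Delta}{s-1+\Delta}\,b_{s-1}+\frac{N+24T+2Sw_s}{\Delta}.$$

Divide by $s+\Delta$, sum over $s$, and apply Lemma 3:

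$$\frac{b_S}{S+\Delta}\le\frac N\Delta+\frac{S(N+30T)}{\Delta^2}\le\frac{30S(T+N)}{\Delta^2}.$$

Hence $b_S\le60S^{2/3}(T+N)$. Finally, $(\mu-r)^+\le\Phi+2\Delta$. ∎

Relative to $S$, this shortfall tends to zero as $S$ grows, uniformly in $\mu$. That uniformity will let one DAG serve all core numbers.

### B. The DAG of a Set System

**Definition 2 (Set System).** A *set system* consists of a ground set $H$ and multisets $\mathcal X_0,\dots,\mathcal X_{K-1}$, each containing $W$ subsets of $H$.

- It is *$\delta$-separable* if there is a map $\alpha:H\to\{0,\dots,K\}$ such that, for every $j$, at least a $1-\delta$ fraction of the sets $X\in\mathcal X_j$ satisfy $\min_{h\in X}\alpha(h)=j$.
- It is *$\delta$-balanced* if, for every $Y\subseteq H$, the $K$ fractions $\Pr_{X\in\mathcal X_j}[X\subseteq Y]$ differ pairwise by at most $\delta$.

Fix $\varepsilon\le1/100$ with $1/\varepsilon$ an integer. Choose the constants

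$$K=1/\varepsilon,\qquad S=(62/\varepsilon^2)^3,\qquad \delta=1/(KB),$$

where $\Lambda_s$ and $B$ are determined by $S$ as in Section IV-A. Then $62S^{2/3}=\varepsilon^2S$ and $\delta\le\varepsilon$.

Suppose a set system with $K$ families is given. By repeating all its sets equally often, we may assume $|H|\le\varepsilon^2W$. Put

$$M=SW,\qquad Z=KBM/\varepsilon,\qquad N=Z/\varepsilon^2 .$$

Note that $N$ is a multiple of $KB$. For an integer $x\ge0$, let $j(x)=\lfloor x/B\rfloor\bmod K$. The unit DAG $G$ has three parts.

1. **Spines.** For each $h\in H$, there is a path $(h,1),\dots,(h,N)$.
2. **Branches.** For each class $s$, each multiple $x$ of $\Lambda_s$ in $[0,N)$, and each $X\in\mathcal X_{j(x)}$, there is a path of $\Lambda_s$ vertices, called branch $(s,x,X)$. Its first vertex has the predecessors $(h,x)$ for $h\in X$ and $(h,x-KB)$ for all $h\in H$. Predecessors with a nonpositive index are omitted.
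3. **Fillers.** There are $Z$ isolated vertices.

A branch is *released* when all predecessors of its first vertex have finished. Each class has volume $WN$, and $x+\Lambda_s\le N$ for every branch. Therefore

$$L=N,\qquad MN\le C\le(1+2\varepsilon^2)MN.\tag{6}$$

For fixed $\varepsilon$, the construction takes polynomial time.

### C. Lower-Bounding the Response Time

**Lemma 5.** *If the set system is $\delta$-separable, there is one list whose schedule takes at least $(1-4\varepsilon)(L+C/m)$ for every $m\ge1$.*

*Proof.* Give spine vertex $(h,i)$ the *level* $i-B\alpha(h)$. The list starts with the spine vertices of level at most 0. All branch vertices and fillers come next. The remaining spine vertices come last, in nondecreasing order of level.

If $m\le\varepsilon M$, then $L\le\varepsilon C/m$. If $m\ge M/\varepsilon$, then $C/m\le2\varepsilon L$. In both cases the lower bound $\max\{L,C/m\}$ suffices. So assume $\varepsilon M<m<M/\varepsilon$, which implies $m\ge|H|$.

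During the first $KB$ slots, spine vertices of level at most 0 execute without delay. At least $m$ fillers remain at the start of each of these slots, so no spine vertex of positive level executes. Define the level of spine $h$ as its number of finished vertices minus $B\alpha(h)$. After $KB$ slots, every spine has level 0.

From then on, until some spine ends, the spine levels differ by at most 1. Indeed, if a spine at the higher level executes, so do all spines at the lower level. For each integer $y\in[0,N-KB-2]$, there is thus exactly one slot in which the minimum level rises from $y$ to $y+1$. Call it *step $y$*. By the list order, every eligible branch vertex executes in every step.

Call a branch $(s,x,X)$ *aligned* if $\min_{h\in X}\alpha(h)=j(x)$, and put $x'=x-Bj(x)$. All its predecessors have level at most $x'$. If $x'>0$, one of them has level exactly $x'$. Hence the branch is not yet released at the start of step $y$ when $y<x'-1$, and it is released when $y\ge x'$. Since $\Lambda_s\le B$, it can execute in step $y$ only if

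$$x'-1\le y\le x'+B-1.$$

We have $x'\bmod KB\in[0,B-1]$. So, over all aligned branches, these values of $y$ occupy only $2B$ residues modulo $KB$. At least

$$N-KB-1-2\varepsilon N\ge(1-3\varepsilon)N$$

steps therefore execute no aligned branch.

The aligned branches have volume at least $(1-\varepsilon)MN$, so they occupy at least $(1-\varepsilon)MN/m$ other slots. Adding the two counts and using (6) proves the lemma. ∎

### D. Upper-Bounding the Response Time

Now suppose the set system is $\delta$-balanced, and fix any work-conserving execution sequence.

Let $\mathrm{pos}_h(t)$ be the number of finished vertices of spine $h$ plus the execution received by its current vertex. Put $P(t)=\min_h\mathrm{pos}_h(t)$ and

$$p_X(t)=\min\big(\{\mathrm{pos}_h(t):h\in X\}\cup\{P(t)+KB\}\big).$$

Branch $(s,x,X)$ is released by time $t$ exactly when $p_X(t)\ge x$. Let $p(t)$ be the average of $p_X(t)$ over $X\in\mathcal X_0$. Let $t_1$ be the first time at which $P(t)\ge N-KB$.

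We regard each branch as a job of weight $1/W$. If a class-$s$ branch finishes after less than $\Lambda_s$ units of execution, we let its job continue at once on an imaginary core until the total reaches $\Lambda_s$. This is only bookkeeping and does not alter the execution sequence. The quantities $n_s$, $r_s$ and $A_s$ refer to these padded jobs.

**Lemma 6.** *For every $t<t_1$ and every class $s$, $|A_s(t)-p(t)|\le2\Lambda_s$.*

*Proof.* Let $\varphi_j(x)$ be the fraction of $X\in\mathcal X_j$ with $p_X(t)\ge x$. Then

$$A_s(t)=\Lambda_s\sum_x\varphi_{j(x)}(x),$$

where $x$ ranges over the multiples of $\Lambda_s$ in $[0,N)$.

For $x\le P(t)$, all $\varphi_j(x)$ equal 1. For $x>P(t)+KB$, all equal 0. For the remaining $KB/\Lambda_s$ values of $x$, the condition $p_X(t)\ge x$ says that $X\subseteq\{h:\mathrm{pos}_h(t)\ge x\}$. Balance then gives $|\varphi_j(x)-\varphi_0(x)|\le\delta$. Replacing every $j(x)$ by 0 therefore changes the displayed expression by at most $\delta KB=1$.

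Since $p_X(t)<N$, the new expression is the average of $\Lambda_s(\lfloor p_X(t)/\Lambda_s\rfloor+1)$ over $X\in\mathcal X_0$. This average lies in $[p(t),p(t)+\Lambda_s]$. ∎

**Lemma 7.** *If the set system is $\delta$-balanced, then $R(G,m)\le(1+4\varepsilon)\max\{L,C/m\}$ for every $m\ge1$.*

*Proof.* For $m\le\varepsilon M$, Graham's bound is at most $(1+\varepsilon)C/m$. So assume $m>\varepsilon M$, which gives $|H|\le\varepsilon m$. Set

$$\mu=\frac{\min\{m-|H|,\,M\}}W,\qquad\text{so that}\qquad \frac{\varepsilon S}2\le\mu\le S.$$

Let $R$ be the response time of the fixed sequence, and let $t_0$ be the time at which the last filler finishes. At a starved time, fewer than $m-|H|$ branch vertices and at most $|H|$ spine vertices execute. We consider three periods.

*Before $t_0$.* At each starved time, work conservation forces a filler to execute. There are at most $Z$ units of such time.

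*From $t_0$ to $t_1$, if $t_0<t_1$.* At each starved time a core is idle, so all eligible vertices execute. This gives Condition 1 of Definition 1.

For $t_0\le t'\le t<t_1$, the minimum defining $p_X(t)<N$ is attained by a spine that is unfinished at $t$. That spine executes throughout the starved part of $[t',t]$. Thus each $p_X$ satisfies Condition 2, and so does their average $p$. Lemma 6 gives Condition 3.

After shifting time, Lemma 4 applies to this period, except for a final piece of length at most $B$.

*After both $t_0$ and $t_1$.* Again, all eligible vertices execute at starved times. The spines finish within $KB$ units of starved time, and the branches finish within another $B$.

The shortfall $(\mu-r)^+$ never exceeds $S$, and $Z+KB+2B\le2Z=2\varepsilon^2N$. The three periods together give

$$\int_0^R(\mu-r)^+\le\varepsilon^2S(R+N)+2\varepsilon^2SN.$$

Since $\int r\le SN$ and $\varepsilon^2S\le2\varepsilon\mu$, we obtain

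$$(1-2\varepsilon)\mu R\le(1+3\varepsilon^2)SN.$$

By (6), $SN/\mu\le\max\{L,C/m\}/(1-\varepsilon)$. The lemma follows because $\frac{1+3\varepsilon^2}{(1-\varepsilon)(1-2\varepsilon)}\le1+4\varepsilon$ for $\varepsilon\le1/100$. ∎

## V. Computing the Set System

Section IV assumed that a set system was given. We now compute one from an instance of Label Cover.

Such an instance is a biregular bipartite graph with sides $U$ and $U'$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma'\to\Sigma$ on each edge. A labeling satisfies an edge $e=(u,u')$ if $\pi_e$ sends the label of $u'$ to the label of $u$.

**Theorem 2 ([13], [14]).** *For every $\gamma>0$, there are constant alphabet sizes for which it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which every labeling satisfies at most a $\gamma$ fraction.*

**Lemma 8.** *For fixed $K\ge2$ and $\delta>0$, it is NP-hard to distinguish $\delta$-separable set systems from $\delta$-balanced ones.*

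*Proof.* Choose $q\le1/2$ with $1/q$ an integer and $2Kq\le\delta$. Choose integers $k$ and $\ell$ with $(1-q)^k\le q$ and $(1-q/k)^\ell\le q$. Apply Theorem 2 with $\gamma=q/(k\ell)^2$.

We define two distributions, $\mathcal D_{\rm eq}$ and $\mathcal D_{\rm ind}$, on subsets of $H_0=U'\times\Sigma'$.

1. Choose a uniform $u\in U$ and $k$ independent uniform incident edges $e_i=(u,u'_i)$.
2. Choose sets $\Gamma_1,\dots,\Gamma_k\subseteq\Sigma$, each containing every label independently with probability $q$. In $\mathcal D_{\rm eq}$ these sets are all equal. In $\mathcal D_{\rm ind}$ they are independent.
3. Include every pair $(u'_i,z)$ with $\pi_{e_i}(z)\in\Gamma_i$.
4. Independently for each $i$ and each $z\in\Sigma'$, also include $(u'_i,z)$ with probability $q/k$.

Let $H$ consist of $K$ disjoint copies of $H_0$, numbered $0,\dots,K-1$. A set in $\mathcal X_j$ is the union of $K$ independent samples: one from $\mathcal D_{\rm ind}$ in copy $j$, and one from $\mathcal D_{\rm eq}$ in each other copy. All these experiments can use the same uniform sample space of polynomial size. Listing its outcomes gives multisets of equal size $W$.

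*Satisfiable instances.* Let $F\subseteq H_0$ consist of the vertex-label pairs of a satisfying labeling. A sample from $\mathcal D_{\rm eq}$ meets $F$ with probability at most $2q$. A sample from $\mathcal D_{\rm ind}$ misses $F$ with probability at most $(1-q)^k\le q$.

In copy $j$, set $\alpha=j$ on $F$ and $\alpha=K$ elsewhere. With probability at least $1-2Kq$, a set in $\mathcal X_j$ meets $F$ in copy $j$ and in no other copy. The system is therefore $\delta$-separable.

*Instances of value at most $\gamma$.* Fix any $F\subseteq H_0$, and give each $u'$ the list $F_{u'}=\{z:(u',z)\in F\}$. Condition on Step 1 and put $\Pi_i=\pi_{e_i}(F_{u'_i})$. The probabilities of missing $F$ under $\mathcal D_{\rm eq}$ and $\mathcal D_{\rm ind}$ are, respectively,

$$\nu(1-q)^{|\bigcup_i\Pi_i|}\quad\text{and}\quad\nu(1-q)^{\sum_i|\Pi_i|},\qquad\text{where }\nu=(1-q/k)^{\sum_i|F_{u'_i}|}.$$

If one of the $k$ lists has more than $\ell$ labels, both probabilities are at most $q$. If the $\Pi_i$ are pairwise disjoint, the probabilities are equal.

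It remains to bound the probability $\beta$ that two given indices have lists of size at most $\ell$ whose projections intersect. Label each $u'$ with a random member of its list. Label each $u$ by choosing a random incident edge and projecting an independent random member of the list at its other end. Where a list is empty, use any label. This labeling satisfies an expected fraction of at least $\beta/\ell^2$ of the edges, so $\beta\le\ell^2\gamma$.

The two unconditional probabilities of missing $F$ thus differ by at most $q+k^2\ell^2\gamma=2q$.

For $Y\subseteq H$, the fraction $\Pr_{X\in\mathcal X_j}[X\subseteq Y]$ is a product of $K$ such probabilities, one for the complement of $Y$ in each copy. Replacing factor $j$ by its $\mathcal D_{\rm eq}$ version changes the product by at most $2q$, and the result does not depend on $j$. The fractions therefore differ pairwise by at most $4q\le\delta$. ∎

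**Theorem 3.** *For every fixed $\varepsilon>0$, given a unit DAG $G$ with $C/L\ge1/\varepsilon$, it is NP-hard to distinguish the following cases.*

- *Tight case: there is a list whose schedule takes at least $(1-\varepsilon)(L+C/m)$ for every $m\ge1$.*
- *Ideal case: $R(G,m)\le(1+\varepsilon)\max\{L,C/m\}$ for every $m\ge1$.*

*Proof.* Choose the constants of Section IV-B for an error parameter at most $\varepsilon/4$. Apply Lemma 8 with the resulting $K$ and $\delta$, and build $G$. By (6), $C/L\ge M\ge1/\varepsilon$. Lemmas 5 and 7 give the two cases. ∎

**Definition 3 (Guarantee of a Bound).** A bound $\hat R$ is *safe* if $\hat R(G,m)\ge R(G,m)$ for all $G$ and $m$. It has *guarantee $(a,\sigma)$* if, for all $G$ and $m$,

$$\hat R(G,\lceil am\rceil)\le\sigma R(G,m).$$

Thus, whenever a task always meets its deadline on $m$ unit-speed cores, such a bound certifies it on $\lceil am\rceil$ cores of speed $\sigma$.

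**Theorem 4.** *Fix a rational $a\ge1$. Graham's bound and the long-path bound have guarantee $(a,1+1/a)$. Unless P = NP, no safe bound computable in polynomial time has guarantee $(a,\sigma)$ with $\sigma<1+1/a$, even on unit DAGs.*

*Proof.* By (1), both bounds on $\lceil am\rceil$ cores are at most $L+C/(am)\le(1+1/a)R(G,m)$.

For the converse, take $G$ from Theorem 3 and let $m=\lceil C/L\rceil$. Then $\lceil am\rceil\le a(1+2\varepsilon)C/L$. In the ideal case, the guarantee gives

$$\hat R(G,\lceil am\rceil)\le\sigma(1+\varepsilon)L.$$

In the tight case, safety gives

$$\hat R(G,\lceil am\rceil)\ge(1-\varepsilon)\Big(1+\frac1{a(1+2\varepsilon)}\Big)L.$$

For sufficiently small fixed $\varepsilon$, these ranges are disjoint. Computing $\hat R$ would therefore distinguish the two cases. ∎

A long-path bound is the minimum of safe values, each of which is certified by a list of paths. Richer certificates do not help, even if finding the best one takes exponential time.

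**Corollary 1.** *Suppose $\hat R(G,m)$ is the minimum of safe values whose certificates have polynomial size and can be checked in polynomial time. Unless NP = coNP, $\hat R$ does not have guarantee $(a,\sigma)$ for any rational $a\ge1$ and $\sigma<1+1/a$.*

*Proof.* The reduction maps satisfiable formulas to the tight case and unsatisfiable formulas to the ideal case. In the proof of Theorem 4, a certificate of value at most $\sigma(1+\varepsilon)L$ would therefore exist exactly for the unsatisfiable formulas. ∎

## VI. Extension to Multi-Task Systems

Consider sporadic DAG tasks whose deadlines do not exceed their periods. Federated scheduling [10] runs each heavy task, meaning one with $C\ge D$, on dedicated cores under a work-conserving scheduler. Exact analysis would allocate

$$m^*=\min\{m:R(G,m)\le D\}$$

unit-speed cores. Call an allocation $m$ *valid at speed $\sigma$* if $R(G,m)\le\sigma D$.

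**Theorem 5.** *Fix rationals $\theta\in(0,1)$ and $\sigma\ge1$, and consider heavy tasks with $L\le\theta D$. The allocation $\lceil(C-L)/(\sigma D-L)\rceil$ is valid at speed $\sigma$ and is at most $\lceil m^*/(\sigma-\theta)\rceil$. Unless P = NP, there are no nonnegative constants $\rho<1/(\sigma-\theta)$ and $\beta$ for which a polynomial-time algorithm always returns an allocation of at most $\rho m^*+\beta$ cores that is valid at speed $\sigma$. This holds even for unit DAGs with $L=\theta D$.*

*Proof.* Validity follows from Graham's bound. The size estimate follows from $m^*\ge C/D$ and $\sigma D-L\ge(\sigma-\theta)D$.

For the converse, take $G$ from Theorem 3 with $\varepsilon\le\theta$ and $(1+\varepsilon)\theta\le1$. Set $D=L/\theta$. Then $C/D\ge\theta/\varepsilon\ge1$, so the task is heavy.

In the ideal case, $m^*\le\lceil(1+\varepsilon)C/D\rceil$. The algorithm therefore returns at most

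$$\Big(\rho(1+\varepsilon)+\frac{(\rho+\beta)\varepsilon}{\theta}\Big)\frac CD$$

cores. In the tight case, every valid allocation satisfies $(1-\varepsilon)(L+C/m)\le\sigma D$, that is,

$$m\ge\frac1{\sigma/(1-\varepsilon)-\theta}\cdot\frac CD .$$

As $\varepsilon\to0$, the two coefficients of $C/D$ tend to $\rho$ and $1/(\sigma-\theta)$. For sufficiently small fixed $\varepsilon$, the allocation distinguishes the cases. ∎

For $n$ heavy tasks satisfying $L_i\le\theta D_i$, the federated rule at speed $\sigma$ thus uses at most $n+\sum_im_i^*/(\sigma-\theta)$ cores. The long-path rule of [2] uses no more. By Theorem 5, no polynomial-time rule has a smaller leading coefficient unless P = NP, even for a system with one task. At unit speed, letting $\theta$ approach 1 also rules out every constant approximation ratio for unrestricted deadlines.

## VII. Conclusion

It is NP-hard to tell whether a DAG task nearly attains Graham's bound at every core number or runs nearly ideally at every core number. Unless P = NP, this fixes the best polynomial-time trade-off between cores and speed at $\sigma=1+1/a$. It also fixes the best asymptotic ratio for unit-speed core allocation at $1/(1-\theta)$ for heavy tasks with $L\le\theta D$.

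These results concern arbitrary DAGs, unrestricted core numbers and arbitrary work-conserving schedulers, and the constants in the reduction are very large. They are consistent with the average gains measured in [2]. They show that a better worst-case guarantee must use an additional assumption, such as a bounded number of cores, a restricted graph structure or control over the scheduler. Determining the corresponding trade-off for nested fork-join graphs is a natural next step.

## References

[1] R. L. Graham, "Bounds on multiprocessing timing anomalies," *SIAM J. Appl. Math.*, 1969.

[2] Q. He, N. Guan, M. Lv, X. Jiang and W. Chang, "Bounding the response time of DAG tasks using long paths," *RTSS*, 2022. arXiv:2211.08800.

[3] D. L. Eager, J. Zahorjan and E. D. Lazowska, "Speedup versus efficiency in parallel systems," *IEEE Trans. Computers*, 1989.

[4] Q. He, N. Guan, S. Zhao and M. Lv, "Multi-path bound for DAG tasks," arXiv:2310.15471.

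[5] N. Ueter, M. Günzel, G. von der Brüggen and J.-J. Chen, "Parallel path progression DAG scheduling," *IEEE Trans. Computers*, 2023.

[6] Q. He, N. Guan and M. Lv, "Longer is shorter: Making long paths to improve the worst-case response time of DAG tasks," arXiv:2307.13401.

[7] J. Sun et al., "On computing exact WCRT for DAG tasks," *DAC*, 2020.

[8] O. Svensson, "Hardness of precedence constrained scheduling on identical machines," *SIAM J. Comput.*, 2011.

[9] A. Marchetti-Spaccamela, N. Megow, J. Schlöter, M. Skutella and L. Stougie, "On the complexity of conditional DAG scheduling in multiprocessor systems," *IPDPS*, 2020.

[10] J. Li, J.-J. Chen, K. Agrawal, C. Lu, C. Gill and A. Saifullah, "Analysis of federated and global scheduling for parallel real-time tasks," *ECRTS*, 2014.

[11] V. Feldman, P. Gopalan, S. Khot and A. K. Ponnuswami, "On agnostic learning of parities, monomials, and halfspaces," *SIAM J. Comput.*, 2009.

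[12] V. Feldman, V. Guruswami, P. Raghavendra and Y. Wu, "Agnostic learning of monomials by halfspaces is hard," *SIAM J. Comput.*, 2012.

[13] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, 1998.

[14] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.
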